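\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{mydefinition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Generalization Bounds for Stochastic Gradient Descent\\
by Absorbing Updates into the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the dimension-independent generalization
bound of Park, \c{S}im\c{s}ekli and Erdogdu for projected SGD on perturbations
of piecewise strongly convex and smooth losses. The hypotheses and all constants
are unchanged. The proof reduces the bound for $T$ updates to the same bound for
$T-1$ updates. Once the sample used by the last update is frozen, that update
can be absorbed into the loss, where it shrinks the Lipschitz constant. The
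bound for zero updates is Hoeffding's inequality. The argument constructs no
cover, couples no trajectories, and uses neither a sample compression theorem
nor co-coercivity of the gradient.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f(\theta;z)$ be the loss of a parameter $\theta\in\Theta\subset\mathbb R^d$
at a data point $z\in\mathcal Z$. From i.i.d.\ copies $z_1,\dots,z_n$ of a random
variable $Z$, a learner tries to minimize the population risk $F$ by running
stochastic gradient descent (SGD) on the empirical risk $\hat F$, where
\[
  F(\theta):=\mathbb E[f(\theta;Z)],\qquad
  \hat F(\theta):=\frac1n\sum_{j=1}^nf(\theta;z_j).
\]
We want bounds on the \emph{generalization error} $\hat F-F$ along the iterates
that grow with neither the dimension nor the running time.

Stability arguments \cite{hardt16,kozachkov22} provide such bounds when the
updates are globally contractive. A second line of work
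\cite{simsekli20,camuto21} replaces $d$ by a fractal dimension associated with
the dynamics. Building on the latter, Park, \c{S}im\c{s}ekli and Erdogdu
\cite[Thm~2.2]{park22} treated non-convex losses whose gradient is within $\xi$
of the gradient of a function with $P$ strongly convex and smooth pieces. They
obtained the rate
\[
  O\Big(\sqrt{\log n\,\log(nP)/n}+\xi\Big),
\]
simultaneously for all initializations, all orders of sampling and all
sufficiently late iterates.

Their proof, the only one we know of, has three parts. They derive contractivity
on each piece from co-coercivity of the gradient. They couple each run of SGD to
one of $(nP)^T$ auxiliary runs of length $T$, whose endpoints form a cover.
Finally, they prove a generalization theorem for covers whose elements are
algorithms depending on at most $T$ samples. That theorem is a form of the sample
compression bound \cite{littlestone86,graepel05}.

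This paper proves the same theorem with less machinery.
\begin{itemize}[noitemsep,leftmargin=12pt]
\item \textbf{An induction on the number of updates.}
The class of admissible losses is closed under composition with a contraction.
The class of independent samples is closed under freezing one of them. These two
facts reduce the bound for $T$ updates to the bound for $T-1$ updates
(Lemma~\ref{lem:main}). This one step replaces the auxiliary runs, the coupling,
the cover and the compression theorem.
\item \textbf{Contractivity from a scalar inequality.}
The contraction factor of \cite{park22} can be read off the eigenvalues of a
Hessian (Lemma~\ref{lem:contract}). This classical argument makes co-coercivity
unnecessary, and it applies to pieces that are defined only on $\Theta$.
\end{itemize}

\textbf{Notation and problem setup.}
Write $[k]:=\{1,\dots,k\}$, and let $\|\cdot\|$ be the Euclidean norm. The domain
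$\Theta$ is a nonempty closed convex subset of $\{\theta:\|\theta\|\le R\}$, and
$\Pi_\Theta$ is the nearest-point map onto it. This map is $1$-Lipschitz
(Appendix~\ref{sec:tech}). Projected SGD with step size $\eta$, starting point
$\theta^{(0)}\in\Theta$ and indices $i_1,i_2,\ldots\in[n]$ is the recursion
\begin{equation}\label{eq:sgd}
  \theta^{(t)}=\Pi_\Theta\big(\theta^{(t-1)}-\eta\nabla f(\theta^{(t-1)};z_{i_t})\big).
\end{equation}
As in \cite{park22}, $\nabla f$ may be an auxiliary gradient; we use nothing
about it except \eqref{eq:approx} below. For $\alpha,\beta>0$, a function $h$ is
``$\alpha$-strongly convex and $\beta$-smooth on $\Theta$'' if, for all
$x,y\in\Theta$,
\begin{equation}\label{eq:sc}
  h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge\frac\alpha2\|y-x\|^2,\qquad
  \|\nabla h(y)-\nabla h(x)\|\le\beta\|y-x\|.
\end{equation}
All given functions are understood to be measurable in $z$.

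\section{Main results}\label{sec:main}
Section~\ref{sec:induction} carries out the induction for any method whose
updates are close to contractions. Section~\ref{sec:nonconvex} specializes it to
SGD.

\subsection{Absorbing an update into the loss: Approximately contractive case}
\label{sec:induction}
The two conditions on the loss are those of \cite{park22}, with $L\ge0$ and $B>0$.

\begin{assumption}[Weak Lipschitz continuity]\label{asm:lip}
There is a function $c:\Theta\to\mathbb R$ such that $f(\,\cdot\,;z)-c$ is
$L$-Lipschitz for every $z\in\mathcal Z$.
\end{assumption}

\begin{assumption}[Bounded deviation]\label{asm:dev}
For every $\theta\in\Theta$, the values of $f(\theta;\,\cdot\,)$ lie in an
interval of length $B$.
\end{assumption}

For the induction to close, we make the statement more general in two ways.
First, the updates need not be related to the loss. Second, the samples are only
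required to be independent, so some of them may be constants. If $z_j$ has law
$\mu_j$, the generalization error is
\[
  \Delta(\theta):=\frac1n\sum_{j=1}^n
  \Big(f(\theta;z_j)-\int f(\theta;z)\,\mu_j(dz)\Big),
\]
which equals $\hat F(\theta)-F(\theta)$ in the i.i.d.\ case. Each of the $n$
summands has absolute value at most $B$, and it vanishes if its sample is a
constant. Since $c$ cancels in each summand, $\Delta$ is $2L$-Lipschitz.

\begin{mydefinition}\label{def:reach}
Fix $\gamma,\rho\ge0$ and maps $G_1,\dots,G_P:\Theta\times\mathcal Z\to\Theta$
that are $\gamma$-Lipschitz in the first argument. Let $S_0:=\Theta$. For
$T\ge1$, let $S_T$ consist of the points of $\Theta$ within distance $\rho$ of
$G_p(\theta;z_i)$ for some $\theta\in S_{T-1}$, $i\in[n]$ and $p\in[P]$.
\end{mydefinition}

Thus $S_T$ is the set of possible outputs of $T$ approximate updates.

\begin{lemma}\label{lem:main}
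Let $r_0:=R$ and $r_T:=\gamma r_{T-1}+\rho$. Fix $u>0$, and put
$q:=2e^{-2nu^2/B^2}$. For every $T\ge0$, every $L\ge0$, every loss satisfying
Assumptions~\ref{asm:lip} \& \ref{asm:dev}, and all independent $z_1,\dots,z_n$,
\[
  \mathbb P\Big(\sup_{\theta\in S_T}|\Delta(\theta)|>u+\frac{BT}n+2Lr_T\Big)
  \le(nP)^Tq.
\]
\end{lemma}

\begin{proof}
We use induction on $T$. For $T=0$, let $o:=\Pi_\Theta(0)$. Every
$\theta\in\Theta$ satisfies $\|\theta-o\|\le\|\theta\|\le R$, so
$|\Delta(\theta)|\le|\Delta(o)|+2LR$. Hoeffding's inequality gives
$\mathbb P(|\Delta(o)|>u)\le q$.

Let $T\ge1$. Fix $i\in[n]$ and $p\in[P]$, and condition on $z_i$. The samples are
still independent, the $i$-th being now a constant, and $G:=G_p(\,\cdot\,;z_i)$
is a deterministic map. The new loss
\[
  f'(\theta;z):=f\big(G(\theta);z\big)
\]
satisfies both assumptions with $(\gamma L,\,B,\,c\circ G)$ in place of
$(L,B,c)$. Its generalization error $\Delta'$ under the conditional law is
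$\Delta\circ G$ with the $i$-th summand deleted, so
$|\Delta\circ G|\le|\Delta'|+B/n$. The induction hypothesis, applied to $f'$,
therefore gives
\begin{equation}\label{eq:step}
  \sup_{\theta\in S_{T-1}}\big|\Delta\big(G_p(\theta;z_i)\big)\big|
  \le u+\frac{BT}n+2\gamma Lr_{T-1}
\end{equation}
except with conditional probability at most $(nP)^{T-1}q$.

Integrate over $z_i$ and sum over the $nP$ pairs $(i,p)$. Except with probability
at most $(nP)^Tq$, inequality \eqref{eq:step} then holds for all pairs. Each point
of $S_T$ is within $\rho$ of a point at which \eqref{eq:step} bounds $|\Delta|$.
Moving by $\rho$ adds at most $2L\rho$, and $2\gamma Lr_{T-1}+2L\rho=2Lr_T$.
\end{proof}

Earlier updates may also use the frozen sample. This needs no separate treatment,
because the induction hypothesis already allows constant samples.

\textbf{Relation to Markov chain arguments.}
Contraction of a Markov chain can be expressed either by coupling two
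trajectories or by saying that the transition operator shrinks the Lipschitz
constants of test functions. Ollivier \cite{ollivier09} and Joulin and Ollivier
\cite{joulin10} iterate the second property to prove concentration inequalities.
We borrow this change of viewpoint and apply it to a worst-case update that
depends on the data. Conditioning on a sample that the algorithm uses, and paying
for its index by a union bound, is the idea behind sample compression
\cite{littlestone86}.

\subsection{Non-convex case: The bound of Park, \c{S}im\c{s}ekli and Erdogdu}
\label{sec:nonconvex}
We now state the theorem, starting with its class of approximating functions.

\begin{mydefinition}[\cite{park22}]\label{def:piece}
A function $h$ is ``piecewise $\alpha$-strongly convex and $\beta$-smooth with
$P$ pieces'' if $\Theta$ can be split into $P$ disjoint sets such that, on the
$p$-th set, $h$ agrees with a function $h_p$ satisfying \eqref{eq:sc} on all of
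$\Theta$. On that set, $\nabla h$ means $\nabla h_p$.
\end{mydefinition}

\begin{theorem}[{\cite[Thm~2.2]{park22}}]\label{thm:main}
Let $f$ satisfy Assumptions~\ref{asm:lip} \& \ref{asm:dev}. For each
$z\in\mathcal Z$, let $h(\,\cdot\,;z)$ be piecewise $\alpha$-strongly convex and
$\beta$-smooth with $P$ pieces, and assume that
\begin{equation}\label{eq:approx}
  \|\nabla f(\theta;z)-\nabla h(\theta;z)\|\le\xi
  \qquad\text{for all }\theta\in\Theta,\ z\in\mathcal Z.
\end{equation}
Fix $\eta\in(0,2/\beta)$, an integer $T\ge0$ and $\delta\in(0,1)$, and put
$\gamma:=\sqrt{1-2\alpha\eta+\alpha\beta\eta^2}$. With probability at least
$1-\delta$, the iterates \eqref{eq:sgd} satisfy
\[
  \big|\hat F(\theta^{(t)})-F(\theta^{(t)})\big|
  \le\frac{BT}n+B\sqrt{\frac{T\log(nP)+\log(2/\delta)}{2n}}
  +2L\Big(\gamma^TR+\frac{1-\gamma^T}{1-\gamma}\,\eta\xi\Big)
\]
simultaneously for all $\theta^{(0)}\in\Theta$, all $t\ge T$ and all
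$i_1,\dots,i_t\in[n]$.
\end{theorem}

\textbf{Remark.}
Each term records $T$ uses of the induction step. One use adds $B/n$ for the
frozen sample and multiplies the failure probability by $nP$. It also adds
$2L\eta\xi$ for the approximation and then replaces $L$ by $\gamma L$. Taking $T$
of order $\log n$, with the other parameters fixed, gives the rate quoted in
Section~\ref{sec:intro}.

Theorem~\ref{thm:main} is the case of Lemma~\ref{lem:main} in which $G_p$ is the
projected gradient step for the $p$-th piece and $\rho=\eta\xi$.
Appendix~\ref{sec:contract} shows that these steps are $\gamma$-Lipschitz, and
Appendix~\ref{sec:proof} makes the substitution.

\section{Discussions}\label{sec:discussion}
\textbf{Strongly convex losses and other optimizers.}
With $P=1$, $\xi=0$ and $T$ chosen so that $2L\gamma^TR\le1/n$,
Theorem~\ref{thm:main} gives \cite[Thm~2.1]{park22}. The bound for general
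piecewise contractive methods \cite[Thm~4.1]{park22} is Lemma~\ref{lem:main} with
the contractive pieces as the maps $G_p$, with $\rho=\xi$, and with $u$ as in
Appendix~\ref{sec:proof}. With $\Delta$ in place of $\hat F-F$, all these
statements hold for independent samples with different laws.

\textbf{Extension to varying step sizes.}
The induction step involves only the last update. Hence Lemma~\ref{lem:main} and
its proof remain valid when the maps and constants change from step to step, with
$r_s=\gamma_sr_{s-1}+\rho_s$. Consider a deterministic schedule
$\eta_s\in(0,2/\beta)$, with corresponding factors $\gamma_s$, and fix $t\ge T$.
The bound of Theorem~\ref{thm:main} then holds at time $t$ with last term $2Lr$,
where $r$ is obtained from $R$ by applying $r\mapsto\gamma_sr+\eta_s\xi$ for
$s=t-T+1,\dots,t$. Here the exceptional event depends on $t$.

\textbf{Limitation of our results.}
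The gain is in the proof, and the rate is that of \cite{park22}. The bound also
holds for the same underlying reason: old updates are forgotten, and recent ones
involve few samples. Unrolling our induction produces $(nP)^T$ applications of
Hoeffding's inequality, one for each element of their cover. The induction makes
it unnecessary to build these elements, to compare them with the true trajectory,
or to record the samples on which each depends.

\appendix
\section{Technical results}\label{sec:tech}
This appendix collects the classical facts used above.

\begin{lemma}[Hoeffding's inequality {\cite[Thm~2]{hoeffding63}}]
If $X_1,\dots,X_n$ are independent and each takes values in an interval of
length $B$, then for every $u>0$,
\[
  \mathbb P\Big(\Big|\frac1n\sum_{j=1}^n(X_j-\mathbb EX_j)\Big|>u\Big)
  \le2e^{-2nu^2/B^2}.
\]
\end{lemma}

\textbf{The projection is $1$-Lipschitz.}
Let $a=\Pi_\Theta(x)$ and $b=\Pi_\Theta(y)$. Adding the optimality conditions
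$\langle x-a,b-a\rangle\le0$ and $\langle y-b,a-b\rangle\le0$ gives
$\|a-b\|^2\le\langle x-y,a-b\rangle\le\|x-y\|\,\|a-b\|$.

\textbf{The suprema in Lemma~\ref{lem:main} are measurable.}
The points of $\Theta$ within $\rho$ of $x\in\Theta$ are exactly the points
$\Pi_\Theta(x+e)$ with $\|e\|\le\rho$. Hence, for each of the finitely many
choices of indices, $S_T$ is parametrized continuously by a starting point and
$T$ vectors $e$. These parameters range over a set that does not depend on the
samples, and each supremum can be taken over a countable dense subset of it.

\subsection{Contractivity of a projected gradient step}\label{sec:contract}
The next proof is the textbook Hessian argument (see e.g.\
\cite[Ch.~1]{polyak87}), followed by smoothing.

\begin{lemma}\label{lem:contract}
If $h$ satisfies \eqref{eq:sc} on $\Theta$ and $0<\eta<2/\beta$, then
$\theta\mapsto\Pi_\Theta(\theta-\eta\nabla h(\theta))$ is $\gamma$-Lipschitz on
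$\Theta$, where $\gamma^2=1-2\alpha\eta+\alpha\beta\eta^2$.
\end{lemma}

\begin{proof}
The projection is $1$-Lipschitz and ignores components orthogonal to the affine
hull of $\Theta$. We may therefore work inside that hull, where $\Theta$ has dense
interior. By continuity, it suffices to show that $\mathrm{id}-\eta\nabla h$ is
$\gamma$-Lipschitz along each closed segment in the interior.

Suppose that $h$ is $C^2$ near the segment. By \eqref{eq:sc}, the Jacobian
$I-\eta\nabla^2h$ is symmetric with eigenvalues $1-\eta\lambda$, where
$\lambda\in[\alpha,\beta]$. Its norm is at most $\gamma$, because
\[
  (1-\eta\lambda)^2=1-\eta\lambda(2-\eta\lambda)\le1-\eta\alpha(2-\eta\beta)=\gamma^2.
\]
For general $h$, apply this to $h*\varphi_\varepsilon$, where
$\varphi_\varepsilon$ is a smooth probability density supported in the
$\varepsilon$-ball. For small $\varepsilon$, this average of translates of $h$ is
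smooth and satisfies \eqref{eq:sc} near the segment. Its gradient tends to
$\nabla h$ as $\varepsilon\to0$.
\end{proof}

The corresponding lemma in \cite{park22} is stated for functions on all of
$\mathbb R^d$. The distinction matters, since a smooth convex function on a convex
subset need not extend with the same constant \cite{drori20}. Co-coercivity does
hold on open convex subsets, but this takes a separate proof
\cite{perez19,wachsmuth22}, which Lemma~\ref{lem:contract} does not need.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
If $\Theta$ is a single point, the claim follows from Hoeffding's inequality.
Otherwise \eqref{eq:sc} forces $\alpha\le\beta$, so $\gamma\in[0,1)$. Let
$h_p(\,\cdot\,;z)$, $p\in[P]$, be the pieces of $h(\,\cdot\,;z)$, and take
\[
  G_p(\theta;z):=\Pi_\Theta\big(\theta-\eta\nabla h_p(\theta;z)\big),\qquad
  \rho:=\eta\xi,\qquad
  u:=B\sqrt{\frac{T\log(nP)+\log(2/\delta)}{2n}}.
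\]
The maps $G_p$ are $\gamma$-Lipschitz in $\theta$ by Lemma~\ref{lem:contract}.
Since $\Pi_\Theta$ is $1$-Lipschitz, \eqref{eq:approx} shows that an SGD update
from $\theta$ with sample $z_i$ lands within $\rho$ of $G_p(\theta;z_i)$, where
$p$ is the piece of $h(\,\cdot\,;z_i)$ containing $\theta$. Every run has
$\theta^{(t-T)}\in\Theta=S_0$, and hence $\theta^{(t)}\in S_T$, for all $t\ge T$.
Lemma~\ref{lem:main} now gives the theorem, because $(nP)^Tq=\delta$ and
$r_T=\gamma^TR+\frac{1-\gamma^T}{1-\gamma}\eta\xi$. \qed

\end{document}
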